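# Anticipating Drift Turns Stochastic Gradient Descent into a Gibbs Sampler on Finite Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Average Momentum Gradient Descent (AMGD) anticipates linear concept drift by adding the mean of its last $k$ steps to each update. But what does it converge to when the gradients are noisy? We study windows $k\ge3$ and step sizes $\eta t^{-\gamma}$ with $0<\gamma<1$. On any smooth convex loss of fixed shape, persistent noise prevents mean square convergence. When the gradients come from a finite exponential family with log-partition function $f$, we find the exact limit. For $\gamma<3/4$, the tracking errors almost surely equidistribute with density proportional to $e^{-2(k-1)f/3}$, for every linear drift, every initialization and every $\eta>0$. For $3/4<\gamma<1$, this fails with positive probability.

## 1 Introduction

An online learner in a changing environment normally pays for every movement of the concept [Zin03, CDH23]. A model of the movement can remove this cost [HW13, VB26]. Dereziński and Bhaskar [DB] proposed to estimate the drift from the learner's own past predictions. They stated that an idealized, noiseless version of their algorithm, AMGD, converges to any linearly moving comparator. We ask what this feedback loop does to gradient noise. It turns out that polynomially decreasing step sizes do not remove the noise. On finite exponential families, if the steps do not decrease too fast, the algorithm becomes an asymptotically exact sampler. Its target is a Bayesian posterior whose sample size is determined by the estimation window alone.

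Recent tracking bounds for momentum methods require total momentum below one, and their noise term vanishes with the step size [SHW26]. AMGD has total momentum exactly one. For quadratic losses and constant steps it is a linear filter, related to the $\alpha$–$\beta$ tracker, whose variance is classical [BB62]. Bayesian interpretations of stochastic gradient methods typically rest on a Gaussian approximation near the optimum and a tuned preconditioner [AKW12, MHB17, NYF+22]. Methods aiming at the exact posterior inject noise, rescale it, or match the friction to its covariance [WT11, CFG14, YS19]. Our limit law is exact and non-Gaussian, and it needs none of these modifications.

Several ideas in the analysis have earlier sources. Momentum methods are known to contain an implicit friction proportional to the Hessian [SDJS22], and fluctuation–dissipation identities for stochastic gradient descent appear in [Yai19]. Identifying a Gibbs measure from Hamiltonian invariance and vanishing entropy production follows [FFL94]. Our bound on entropy production combines a time-reversed likelihood ratio, as in [Cro99], with Barron's no-hypercompression inequality (see [Grü07]).

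## 2 Background

At step $t\ge1$ the learner proposes $\widehat\theta_t\in\mathbb R^d$ and observes the gradient $g_t=\nabla f_t(\widehat\theta_t)$ of a random convex loss. The comparator is $\theta_t=\theta_0+tv$, with $\theta_0$ and $v$ unknown. The expected loss is $f(\theta-\theta_t)$, where $f\ge f(0)=0$. We write $\mathbb E_t$ for expectation given $g_1,\dots,g_{t-1}$, and set
$$x_t=\widehat\theta_t-\theta_t,\qquad m_t=\mathbb E_tg_t=\nabla f(x_t),\qquad \xi_t=g_t-m_t .$$

Our main model is the following. Let $\mathcal G\subset\mathbb R^d$ be a finite set that lies in no hyperplane, and let $\nu$ be a distribution with support $\mathcal G$ and mean zero. Define
$$f(x)=\log\sum_{g\in\mathcal G}\nu(g)e^{x\cdot g},\qquad P_x(g)=\nu(g)e^{x\cdot g-f(x)} .$$
We say that the gradients *come from a finite exponential family* if $g_t$ has law $P_{x_t}$ given the past. Every such family arises from a sequence of convex losses, namely
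$$f_t(\theta)=\max_{g\in\mathcal G}\{g\cdot(\theta-\theta_t)+\log\nu(g)+\varepsilon_{t,g}\}$$
with independent, centered, unit-scale Gumbel variables $\varepsilon_{t,g}$. Section 5 gives more familiar instances.

In this model $f$ has bounded derivatives of orders one to three. The covariance of $P_x$ is $\nabla^2f(x)\succ0$, and we write $H_t=\nabla^2f(x_t)$. The origin is interior to the convex hull of $\mathcal G$, so for some constant $C$,
$$x\cdot g\le f(x)+C\quad(g\in\mathcal G),\qquad \|x\|\le C(1+f(x)).\tag{1}$$

The comparator follows a linear drift exactly, so noise is the only obstacle to convergence. Where do the errors $x_t$ go as the step size tends to zero?

## 3 The Algorithm

Starting from arbitrary fixed points $\widehat\theta_{1-k},\dots,\widehat\theta_1$, AMGD [DB] performs the update
$$\widehat\theta_{t+1}=\widehat\theta_t-\eta_tg_t+\frac1k(\widehat\theta_t-\widehat\theta_{t-k}).\tag{2}$$
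Throughout, $k\ge3$ and $\eta_t=\eta t^{-\gamma}$, with $\eta>0$ and $0<\gamma<1$. The errors $x_t$ satisfy the same recursion, so $v$ affects only their initial values.

We first separate a position and a velocity from the window. Put
$$\lambda_j=\frac{2(k-j)}{k(k+1)},\qquad b=\sum_{j=0}^{k-1}j\lambda_j=\frac{k-1}3,\qquad a_t=\frac{2\eta_t}{k+1},\qquad h_t=\sqrt{a_t}.$$
The weights $\lambda_0,\dots,\lambda_{k-1}$ sum to one. Define
$$u_t=x_t-x_{t-1},\qquad r_t=\sum_{j=0}^{k-1}\lambda_jx_{t-j},\qquad w_t=r_t-r_{t-1},$$
$$p_t=w_t/h_t,\qquad e_t=x_t-r_t-bw_{t+1}.$$

**Lemma 1** *We have*
$$w_{t+1}=w_t-a_tg_t,\qquad u_t=w_t-ba_tg_t+e_t-e_{t-1}.\tag{3}$$
*If the $g_t$ are uniformly bounded, then $u_{t+1}-u_t$, $u_t-w_t$ and $e_t$ are $O(a_t)$, with deterministic constants. If the $g_t$ are bounded in $L^2$, the same estimates hold in $L^2$.*

*Proof.* By (2),
$$w_{t+1}-w_t=\frac2{k+1}\Big(u_{t+1}-\frac1k\sum_{j=0}^{k-1}u_{t-j}\Big)=-a_tg_t .$$
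The second identity then follows from the definition of $e_t$. The differences $s_t=u_{t+1}-u_t$ satisfy $\sum_j\lambda_js_{t-j}=-a_tg_t$. The polynomial $\lambda(z)=\sum_j\lambda_jz^j$ has no zero in the closed unit disk, because $\lambda(1)=1$ and $(1-z)\lambda(z)=\frac2{k+1}(1-\frac1k\sum_{j=1}^kz^j)$. The coefficients of $1/\lambda$ therefore decay geometrically, and $s_t=O(a_t)$. Hence $u_{t-j}=u_t+O(a_t)$ and $x_{t-j}=x_t-ju_t+O(a_t)$ for $j<k$. Averaging with the weights $\lambda_j$ finishes the proof. ∎

Let $D_t=f(x_{t-1})-f(x_t)+m_t\cdot u_t\ge0$ be the Bregman divergence between consecutive errors. From (3) we obtain two exact identities:
$$f(x_t)-f(x_{t-1})+\frac{\|w_{t+1}\|^2-\|w_t\|^2}{2a_t}=a_t\Big(\frac{\|g_t\|^2}2-b\,m_t\cdot g_t\Big)-D_t-w_t\cdot\xi_t+m_t\cdot(e_t-e_{t-1}),\tag{4}$$
$$x_t\cdot w_{t+1}-x_{t-1}\cdot w_t=u_t\cdot w_t-a_t\,x_t\cdot g_t.\tag{5}$$

## 4 Analysis

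A heuristic suggests what to expect. Since $x_t\approx r_t+bh_tp_t$, we have
$$r_{t+1}\approx r_t+h_tp_{t+1},\qquad p_{t+1}\approx p_t-h_t\nabla f(r_t)-bh_t^2H_tp_t-h_t\xi_t .$$
This describes a particle in the potential $f$, with friction $bH_t$ and noise covariance $H_t$. Both act at rate $h_t^2$, so the step size cancels from their ratio, and the inverse temperature should be
$$\beta=2b=\frac{2(k-1)}3 .$$
A diffusion approximation does not justify this directly. The friction is asymptotically negligible next to the Hamiltonian motion, which need not be ergodic. It also degenerates at infinity, and the noise is discrete. Nevertheless, the prediction is correct up to a sharp threshold in $\gamma$.

**Theorem 1** *Suppose that the gradients come from a finite exponential family, $k\ge3$ and $0<\gamma<3/4$. For every $\eta>0$, every $v$ and every initialization, almost surely,*
$$\frac1T\sum_{t=1}^T\delta_{(x_t,p_t)}\ \longrightarrow\ \pi\otimes\mathcal N(0,\beta^{-1}I)\quad\text{weakly},\qquad\text{where }\ \pi(dx)\propto e^{-\beta f(x)}dx .$$

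In particular, by Fatou's lemma, the regret $R_T=\sum_{t\le T}(f_t(\widehat\theta_t)-f_t(\theta_t))$ satisfies $\liminf \mathbb E R_T/T\ge\int f\,d\pi>0$.

**Theorem 2** *In the same setting, let $3/4<\gamma<1$. With positive probability, the fraction of time that $x_t$ spends in any bounded set tends to zero.*

The failure of convergence does not depend on the exponential family.

**Theorem 3** *Let $f$ be any convex function with $L$-Lipschitz gradient and a minimum at $0$. Suppose that $\mathbb E_t\xi_t=0$ and $\sigma^2\le\mathbb E\|\xi_t\|^2\le C$ for all $t$. For $k\ge3$, $\eta>0$ and $0<\gamma<1$,*
$$\limsup_{t\to\infty}\mathbb E\|\widehat\theta_t-\theta_t\|^2\ \ge\ \frac{3\sigma^2}{2(k-1)L^2}.$$

We prove Theorem 1 in Sections 4.1–4.4. An energy inequality shows that the errors cannot be hotter than $1/\beta$. An entropy inequality shows that they cannot be colder. The equality case then identifies the limit.

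In those four sections, fix $\rho$ with $\gamma/3<\rho<\min\{\gamma,1-\gamma\}$, which is possible because $\gamma<3/4$. Define
$$\omega_t=t^{-\rho},\qquad W_T=\sum_{t\le T}\omega_ta_t\asymp T^{1-\gamma-\rho},\qquad \langle\phi_t\rangle_T=\frac1{W_T}\sum_{t\le T}\omega_ta_t\phi_t .$$
Asymptotic statements hold almost surely, and their constants may depend on the sample path.

A square-integrable martingale with predictable quadratic variation $A_T$ is $O(1+A_T^{0.6})$. To see this, divide its increments by $(1+A_t)^{0.6}$ and apply martingale convergence and Kronecker's lemma. In particular, for any adapted sequence with $|\phi_t|\le C/h_t$,
$$\langle\phi_t-\mathbb E_t\phi_t\rangle_T\to0.\tag{6}$$

### 4.1 The energy inequality

**Lemma 2** *Almost surely,*
$$\limsup_T\big\langle D_t/a_t+(b-\tfrac12)\|m_t\|^2-\tfrac12\operatorname{tr}H_t\big\rangle_T\le0 .$$

*Proof. Step 1: a rough bound on the velocity.* The event $P_{x_t}(g_t)<t^{-2}$ has probability at most $|\mathcal G|t^{-2}$. By Borel–Cantelli, $f(x_t)\le x_t\cdot g_t+2\log t$ for all large $t$. Together with (1) and Lemma 1, this gives $f(x_t)-f(x_{t-1})\le w_t\cdot g_t+O(\log t)$. By (3),
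$$a_t\big(f(x_t)-f(x_{t-1})\big)+\tfrac12\big(\|w_{t+1}\|^2-\|w_t\|^2\big)\le O(a_t\log t).$$
Summing, and using that $a_t$ decreases and $f\ge0$, we get
$$\|w_t\|+\|u_t\|=O\big(\sqrt{ta_t\log t}\big)=o(ta_t).\tag{7}$$

*Step 2: the left side of (4).* Let $S_T$ be the sum of (4) over $t\le T$ with weights $\omega_t$. Summation by parts gives
$$S_T\ge\omega_{T+1}f(x_T)+\sum_{t\le T}\frac{\omega_t}t\Big[(\rho-o(1))f(x_t)-\Big(\frac{\gamma-\rho}2+o(1)\Big)\|p_t\|^2\Big]-O(1).$$
Next, sum (5) with weights $\kappa_t=\omega_t/(ta_t)$. By Lemma 1 and (1), the right side of (5) is at least $a_t[(1-o(1))\|p_t\|^2-f(x_t)-C]$. On the left we sum by parts, using $\kappa_t-\kappa_{t+1}=O(\kappa_t/t)$. By (1) and (7), $\kappa_t\,x_t\cdot w_{t+1}=o(\omega_t(1+f(x_t)))$. Since $\sum_t\omega_t/t<\infty$, we obtain
$$0\ge\sum_{t\le T}\frac{\omega_t}t\Big[(1-o(1))\|p_t\|^2-(1+o(1))f(x_t)\Big]-o(\omega_Tf(x_T))-O(1).$$
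Because $\rho>\gamma/3$, there is a constant $c$ with $(\gamma-\rho)/2<c<\rho$. Adding $c$ times the second inequality to the first shows that $S_T\ge-O(1)$.

*Step 3: the right side of (4).* Put $N_T=W_T+\sum_{t\le T}\omega_tD_t$. We show that the last two terms of (4) contribute $o(N_T)$ to $S_T$.

Smoothness and convexity give $\|m_t-m_{t-1}\|^2=O(D_t)$. Summation by parts yields
$$\sum_{t\le T}\omega_tm_t\cdot(e_t-e_{t-1})=O\Big(1+\sum_{t\le T}\omega_ta_t\sqrt{D_t}\Big)=O\Big(1+\sum_{t\le T}\omega_th_t(a_t+D_t)\Big)=o(N_T).$$

For the martingale term, note that $D_t=\log\mathbb E_te^{-u_t\cdot\xi_t}$. With $s=1/(1+\|u_t\|)$, the centered variable $s\,u_t\cdot\xi_t$ is bounded by a constant. By Jensen's inequality,
$$sD_t\ge\log\mathbb E_te^{-su_t\cdot\xi_t}\ge s^2\,u_t^\top H_tu_t/C .$$
Hence $w_t^\top H_tw_t=O((1+\|u_t\|)(D_t+a_t))$. By (7), $\omega_t(1+\|u_t\|)=O(W_t^{1/2})$. The martingale $\sum_{t\le T}\omega_tw_t\cdot\xi_t$ therefore has predictable quadratic variation $O(N_T^{3/2})$, so it is $O(N_T^{0.9})$.

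Applying (6) to the first term of (4), we conclude that
$$-O(1)\le S_T=-W_T\big\langle D_t/a_t+(b-\tfrac12)\|m_t\|^2-\tfrac12\operatorname{tr}H_t\big\rangle_T+o(N_T).$$
Since $m_t$ and $H_t$ are bounded, this forces $N_T=O(W_T)$, and the lemma follows. ∎

### 4.2 The entropy inequality

Run backwards, the recursion (3) is a way of encoding the gradients. It needs only the final state, which costs $O(\log T)$ bits to describe. Such a code cannot be much shorter than the one given by the true law.

**Lemma 3** *Let $\psi:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ be bounded, with bounded first and second derivatives. Evaluating $\psi$ and its Jacobian $\partial_p\psi$ at $(x_t,p_t)$, we have almost surely*
$$\liminf_T\big\langle\operatorname{tr}(H_t\,\partial_p\psi)+\tfrac12\psi^\top H_t\psi+b\operatorname{tr}H_t\big\rangle_T\ge0 .$$

*Proof.* Define
$$q_t=r_t+bw_{t+1},\qquad y_t=q_t+h_t\,\psi(q_t,w_{t+1}/h_t),\qquad \ell_t=\log\frac{P_{y_t}(g_t)}{P_{x_t}(g_t)} .$$
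The point $y_t$ is a Lipschitz function of $(r_t,w_{t+1})$, uniformly in $t$. Fix $T$. Through $w_t=w_{t+1}+a_tg_t$ and $r_{t-1}=r_t-w_t$, it becomes a function $y_t(z;g_{t+1},\dots,g_T)$ of $z=(r_T,w_{T+1})$ and the later gradients. For each fixed $z\in\mathbb R^{2d}$,
$$Q_z(g_1,\dots,g_T)=\prod_{t\le T}P_{y_t(z;g_{t+1},\dots,g_T)}(g_t)$$
is a probability distribution on $\mathcal G^T$, as we see by summing over $g_1$, then $g_2$, and so on. The true probability of the sequence is $\prod_tP_{x_t}(g_t)$. By Markov's inequality, the ratio of $Q_z$ to the true probability exceeds $T^{8d+2}$ with probability at most $T^{-8d-2}$.

The actual value of $z$ lies in a deterministic ball of radius $O(T^2)$, which has a $T^{-2}$-net of size $O(T^{8d})$. Moving $z$ by $T^{-2}$ moves each $y_t$ by $O(1/T)$, and so changes $\log Q_z$ by $O(1)$. A union bound and Borel–Cantelli give $\sum_{t\le T}\ell_t\le O(\log T)$. Since the weights $\omega_t=t^{-\rho}$ decrease, summation by parts gives
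$$\sum_{t\le T}\omega_t\ell_t\le O(1).\tag{8}$$

It remains to expand $\ell_t$. The vector $c_t=r_t+bw_t-x_t$ is $O(a_t)$ and is determined before $g_t$ is drawn. We have $q_t=x_t+c_t-ba_tg_t$ and $w_{t+1}/h_t=p_t-h_tg_t$. Thus, with deterministic constants,
$$y_t-x_t=h_t\psi+c_t-a_t(bI+\partial_p\psi)g_t+O(h_t^3),$$
$$\ell_t=(y_t-x_t)\cdot\xi_t-\tfrac12(y_t-x_t)^\top H_t(y_t-x_t)+O(h_t^3).$$
Therefore $\ell_t=O(h_t)$ and
$$\mathbb E_t\ell_t/a_t=-\operatorname{tr}(H_t\,\partial_p\psi)-\tfrac12\psi^\top H_t\psi-b\operatorname{tr}H_t+O(h_t).$$
Now apply (6) to $\ell_t/a_t$ and use (8). ∎

### 4.3 Hamiltonian invariance

We do not yet know that the errors spend most of their time in bounded sets, so we also describe their motion at infinity. A *face* is the set $F\subseteq\mathcal G$ of maximizers of a linear function over $\mathcal G$. The set $\mathcal G$ itself is a face. Let $V_F=\operatorname{span}(F-F)$, let $\Pi_F$ be the orthogonal projection onto $V_F$, and let $n_F$ be the point of the affine hull of $F$ nearest to the origin. Since the origin is interior to the convex hull of $\mathcal G$, we have $n_F\ne0$ unless $F=\mathcal G$.

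The conditional law $P^F_x=P_x(\,\cdot\mid F)$ depends only on $\Pi_Fx$. Define $f_F:V_F\to\mathbb R$ by $f_F(x)=\log\sum_{g\in F}\nu(g)e^{x\cdot g}$. Then $P_x^F$ has mean $n_F+\nabla f_F(x)$, which is an orthogonal sum. Its covariance $H_F=\nabla^2f_F(x)$ is positive definite on $V_F$.

Fix $g_F\in F$ and a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty]$. For $R\in\mathbb N$, set
$$\zeta^F_R(x)=\prod_{g\notin F}\chi\big((g_F-g)\cdot x/R\big).$$

**Lemma 4** *Let $\phi\in C_c^\infty(V_F\times V_F)$, with derivatives evaluated at $(\Pi_Fx_t,\Pi_Fp_t)$. There is a constant $C$ independent of $R$ such that, almost surely,*
$$\limsup_T\big|\big\langle\zeta_R^F(x_t)\,(\Pi_Fp_t\cdot\partial_x\phi-m_t\cdot\partial_p\phi)\big\rangle_T\big|\le CR^{-1/2}.$$

*Proof.* Write $\phi_t=\phi(\Pi_Fx_t,\Pi_Fp_t)$ and $\zeta_t=\zeta^F_R(x_t)$. By Lemma 1,
$$x_{t+1}=x_t+h_tp_t+O(a_t),\qquad p_{t+1}=(h_t/h_{t+1})(p_t-h_tg_t),$$
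where $h_t/h_{t+1}=1+O(a_t)$. If the argument of $\phi_t$ or $\phi_{t+1}$ lies in the support of $\phi$, then $\Pi_Fp_t=O(1)$. So in all cases
$$\phi_{t+1}-\phi_t=h_t(\Pi_Fp_t\cdot\partial_x\phi-g_t\cdot\partial_p\phi)+O(a_t).$$
Multiply by $\omega_th_t\zeta_t$, sum by parts, and use (6) to replace $g_t$ by $m_t$. It then suffices to show that $\sum_{t\le T}\omega_th_t|\zeta_t-\zeta_{t-1}|\le CW_TR^{-1/2}$.

We can treat each factor $\chi_t=\chi(g'\cdot x_t/R)$ separately, where $g'=g_F-g$. Since $\chi$ is monotone and Lipschitz,
$$\sum_{t\le T}\omega_t(\chi_t-\chi_{t-1})^2\le\frac CR\sum_{t\le T}(\chi_t-\chi_{t-1})\,\omega_t\,g'\cdot u_t\le\frac{C'W_T}R .$$
The last step is summation by parts: Lemma 1 gives $u_t=O(ta_t)$, so $\omega_Tu_T=O(W_T)$ and $\omega_{t+1}u_{t+1}-\omega_tu_t=O(\omega_ta_t)$. The Cauchy–Schwarz inequality completes the proof. ∎

### 4.4 Proof of Theorem 1

*Step 1: limit measures.* The closure $\overline{\mathcal P}$ of $\{P_x:x\in\mathbb R^d\}$ in the probability simplex is the disjoint union, over all faces, of the families $\mathcal P_F=\{P_x^F:x\in V_F\}$ [BN78, Chapter 9]. Using one-point compactifications of the spaces $V_F$, define a compact space and a sequence in it:
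$$\mathcal K=\overline{\mathcal P}\times\prod_F(V_F\cup\{\infty\})\times[0,\infty],\qquad Z_t=\big(P_{x_t},(\Pi_Fp_t)_F,D_t/a_t\big).$$
Denote a point of $\mathcal K$ by $(P,(p^F)_F,D)$. Let $\Lambda$ be any weak limit point of $\langle\delta_{Z_t}\rangle_T$. Restrict $\Lambda$ to $\{P\in\mathcal P_F\}$, write $P=P^F_x$ with $x\in V_F$, and let $\mu_F$ be the resulting distribution of $(x,p^F)$. The masses $|\mu_F|$ sum to one.

We claim that $\mu_F$ is carried by $V_F\times V_F$, that $p^\top H_Fp$ is $\mu_F$-integrable, and that
$$\sum_F\int\Big[\tfrac12p^\top H_Fp+(b-\tfrac12)\big(\|n_F\|^2+\|\nabla f_F\|^2\big)-\tfrac12\operatorname{tr}H_F\Big]d\mu_F\le0,\tag{9}$$
$$\sum_F\int\Big[\operatorname{tr}(H_F\,\partial_p\psi_F)+\tfrac12\psi_F^\top H_F\psi_F+b\operatorname{tr}H_F\Big]d\mu_F\ge0,\tag{10}$$
$$\int\big(p\cdot\partial_x\phi-\nabla f_F\cdot\partial_p\phi\big)\,d\mu_F=0.\tag{11}$$
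Here $\psi_F:V_F\times V_F\to V_F$ and $\phi:V_F\times V_F\to\mathbb R$ are arbitrary smooth functions with compact support.

For (9), the chain rule for relative entropy gives
$$D_t=\mathrm{KL}(P_{x_t}\|P_{x_{t-1}})\ge P_{x_t}(F)\,\mathrm{KL}(P^F_{x_t}\|P^F_{x_{t-1}}).$$
The last divergence is the Bregman divergence of $f_F$ at base point $\Pi_Fx_t$, with displacement $-\Pi_Fu_t=-h_t(\Pi_Fp_t+o(1))$. Consider an accumulation point of $(Z_t)$ with $P=P_x^F$. If $p^F$ is finite, Taylor's theorem gives $D\ge\frac12(p^F)^\top H_F(x)p^F$. If $p^F=\infty$, then $D=\infty$, because the divergence increases along rays and $H_F(x)\succ0$. Since $W_T\to\infty$, the measure $\Lambda$ is carried by accumulation points. Lemma 2 and lower semicontinuity now give (9), along with the finiteness and integrability claims.

For (10) and (11), let $\phi$ be continuous with compact support. Then $\zeta^F_R(x)\phi(\Pi_Fx,\Pi_Fp)$ extends continuously to $\mathcal K$. Indeed, on the open set where $P$ is positive on $F$, both $\Pi_Fx$ and the quantities $(g_F-g)\cdot x\in(-\infty,\infty]$ are continuous functions of $P$, determined by its log-ratios. Moreover, the product vanishes unless $\min_{g\in F}P(g)$ exceeds a positive constant, so it extends by zero. As $R\to\infty$, this extension converges boundedly to $\mathbf 1\{P\in\mathcal P_F\}\,\phi(x,p^F)$. The mean and covariance of $P$ are also continuous on $\mathcal K$.

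Apply Lemma 3 to $\psi=\sum_F\zeta_R^F(x)\psi_F(\Pi_Fx,\Pi_Fp)$, and apply Lemma 4. Passing to the limit first in $T$ and then in $R$ gives (10) and (11). It suffices to do this for a countable set of test functions that is $C^1$-dense among those supported in each ball. Hence, outside one null set, (9)–(11) hold for every limit point $\Lambda$.

*Step 2: no mass at infinity.* Let $\iota_N(x,p)=\iota(x/N,p/N)$, where $\iota$ is smooth, compactly supported and equal to one near the origin. Apply (11) to $\phi=\iota_N\,M\arctan(p\cdot\nabla f_F/M)$. The terms involving derivatives of $\iota_N$ are bounded uniformly in $N$ and tend to zero pointwise. Letting $N\to\infty$ and then $M\to\infty$ gives
$$\int p^\top H_Fp\,d\mu_F=\int\|\nabla f_F\|^2\,d\mu_F .$$
With $\Delta=\sum_F\int(b\,p^\top H_Fp-\frac12\operatorname{tr}H_F)\,d\mu_F$, inequality (9) becomes
$$\Delta+(b-\tfrac12)\sum_F\|n_F\|^2\,|\mu_F|\le0.\tag{12}$$
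In (10), take $\psi_F=-\beta\,\iota_Np+\varphi_F$, with $\varphi_F$ smooth and compactly supported. As $N\to\infty$, dominated convergence and $\beta=2b$ give
$$\beta\Delta+\sum_F\int\Big[\operatorname{tr}(H_F\,\partial_p\varphi_F)-\beta\,p^\top H_F\varphi_F+\tfrac12\varphi_F^\top H_F\varphi_F\Big]d\mu_F\ge0.\tag{13}$$
Choosing all $\varphi_F=0$ shows that $\Delta\ge0$. Since $k\ge3$, we have $b>1/2$. So (12) forces $\Delta=0$ and $\mu_F=0$ for every $F\ne\mathcal G$. Thus $\mu=\mu_{\mathcal G}$ is a probability measure on $\mathbb R^{2d}$.

*Step 3: the equality case.* Let $\varphi$ be any smooth, compactly supported vector field. Substitute $\varphi_{\mathcal G}=\epsilon\,(\nabla^2f)^{-1}\varphi$ in (13), and let $\epsilon\to0$ from both sides. We obtain
$$\int(\operatorname{div}_p\varphi-\beta\,p\cdot\varphi)\,d\mu=0 .$$
Therefore $\tilde\mu=e^{\beta(f(x)+\|p\|^2/2)}\mu$ satisfies $\partial_p\tilde\mu=0$ in the sense of distributions. Equation (11) then reads $p\cdot\partial_x\tilde\mu=0$. Differentiating this in $p$ gives $\partial_x\tilde\mu=0$. So $\tilde\mu$ is a multiple of Lebesgue measure, and $\mu=\pi\otimes\mathcal N(0,\beta^{-1}I)$.

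Every limit point gives the same $\mu$. Hence, for each continuous $\phi$ with compact support,
$$\sum_{t\le T}t^{-\gamma-\rho}\Big(\phi(x_t,p_t)-\int\phi\,d\mu\Big)=o(T^{1-\gamma-\rho}).$$
Summation by parts shows that the unweighted sum is $o(T)$. Since $\mu$ is a probability measure, weak convergence follows. ∎

### 4.5 Proof of Theorem 2

Since $\gamma>3/4$, we can now choose $\rho$ with $1-\gamma<\rho<\gamma/3$, and $c$ with $\rho<c<(\gamma-\rho)/2$. Keep the notation $\omega_t=t^{-\rho}$ and $\kappa_t=\omega_t/(ta_t)$. This time $\sum_t\omega_ta_t<\infty$. Define
$$E_t=f(x_t)+\tfrac12\|p_t\|^2,\qquad Y_t=\omega_tE_t,\qquad X_t=Y_t-c\,\kappa_t\,x_t\cdot w_t .$$
All constants below are deterministic.

Suppose that $Y_t\le3$. Then $x_t=O(t^\rho)$ and $\|w_t\|^2\le6a_tt^\rho=o(1)$, so $X_t-Y_t=o(1)$. Convexity gives $f(x_{t+1})-f(x_t)\ge m_t\cdot w_t-O(a_t)$. Together with (3), this yields
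$$Y_{t+1}-Y_t\ge-\omega_tw_t\cdot\xi_t+\frac{\omega_t}t\Big[\frac{\gamma-\rho}2\|p_t\|^2-\rho f(x_t)\Big]-O(\omega_ta_t).$$
Similarly,
$$\kappa_{t+1}x_{t+1}\cdot w_{t+1}-\kappa_tx_t\cdot w_t=\frac{\omega_t}t\Big[\|p_t\|^2-x_t\cdot g_t+o(1)f(x_t)+O(1)\Big].$$
We have $x_t\cdot m_t\ge f(x_t)$ by convexity. So, by the choice of $c$, whenever $t$ is large and $Y_t\le3$,
$$X_{t+1}-X_t\ge J_t:=\omega_t(cx_t/t-w_t)\cdot\xi_t-C\omega_ta_t .$$
The variables $J_t\mathbf 1\{Y_t\le3\}$ have conditional means and variances of size $O(\omega_ta_t)$, which is summable. Fix a large $t_0$ and condition on any history before it. By Doob's inequality, with probability at least $1/2$, the sum of these variables over every interval in $[t_0,\infty)$ is at least $-1/2$. Call this event $\mathcal A$.

Fix a nonzero $g\in\mathcal G$. The history $g_1=\dots=g_{t_0-1}=g$ has positive probability. It gives $\|p_{t_0}\|^2\asymp t_0^{2-\gamma}$, so $Y_{t_0}>3$ when $t_0$ is large. We claim that on $\mathcal A$ we then have $Y_t\ge1$ for all $t\ge t_0$.

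Indeed, suppose $Y_t\le3$, and let $s<t$ be the last earlier time with $Y_s>3$. In one step the energy falls by at most $O(\|w_s\|+a_s)=O(h_s(1+E_s))$, so $Y_{s+1}\ge2$. On $\mathcal A$ we have $X_t\ge X_{s+1}-1/2$, and therefore $Y_t\ge1$.

Thus $E_t\to\infty$ with positive probability. On this event, let $B$ be any ball. Along the times with $x_t\in B$, we have $\|p_t\|\to\infty$. During the $\lceil1/h_t\rceil$ steps after such a time, $u_s=w_t+O(h_t)$. The error therefore advances in the direction of $w_t$ by at least $h_t\|p_t\|/2$ per step, and only $O(1+1/(h_t\|p_t\|))=o(1/h_t)$ of these steps lie in $B$. Covering the visits to $B$ greedily by disjoint blocks of this kind proves the theorem. ∎

### 4.6 Proof of Theorem 3

We may assume that $s=\limsup_t\mathbb E\|x_t\|^2$ is finite. Then $x_t$, $w_t$ and $g_t$ are bounded in $L^2$, and Lemma 1 applies in $L^2$.

Divide (5) by $a_t$, take expectations, and sum over $t\le T$. By summation by parts, the left side is $O(1/a_T)=o(T)$. The summand on the right is at least $(1-o(1))\mathbb E\|p_t\|^2-L\,\mathbb E\|x_t\|^2-o(1)$. Hence
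$$\limsup_T\frac1T\sum_{t\le T}\mathbb E\|p_t\|^2\le Ls.\tag{14}$$

Now treat (4) in the same way. Since $1/a_t$ increases and $f\ge0$, the left side is at most $\mathbb E[f(x_T)+\frac12\|p_{T+1}\|^2]/a_T$. By (14), this is $o(T)$ along a subsequence. After summation by parts, the last term of (4) contributes
$$O\Big(1+\sum_{t\le T}\big(\|u_t\|_{L^2}+1/t\big)\Big)=o(T),$$
where we used $u_t=h_tp_t+O(a_t)$ and (14). The term $w_t\cdot\xi_t$ has mean zero, and $D_t\le\frac L2\|u_t\|^2$. Finally,
$$\mathbb E\big[\tfrac12\|g_t\|^2-b\,m_t\cdot g_t\big]\ge\tfrac12\sigma^2-(b-\tfrac12)L^2\,\mathbb E\|x_t\|^2 .$$
Dividing by $T$ and using (14), we obtain $\frac12\sigma^2\le(b-\frac12)L^2s+\frac12L^2s=bL^2s$. ∎

## 5 Examples

**Tracking a quantile.** Suppose that the observations $U_t$ have independent standard logistic noise around a linear trend, and let $\theta_t$ be the $\tau$-quantile of $U_t$, where $0<\tau<1$. The pinball loss has gradient $g_t=\mathbf 1\{U_t\le\widehat\theta_t\}-\tau$. This is a finite exponential family with $\mathcal G=\{-\tau,1-\tau\}$. The conditional coverage at error $x$ is $c=\tau e^x/(1-\tau+\tau e^x)$, and
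$$e^{-\beta f(x)}dx\ \propto\ c^{\beta\tau-1}(1-c)^{\beta(1-\tau)-1}dc .$$
Under the conditions of Theorem 1, the coverage therefore equidistributes as $\mathrm{Beta}(\beta\tau,\beta(1-\tau))$. For the median with $k=4$, this law is uniform, so the long-run tracking error has exactly the distribution of the noise in a single observation. With $k=7$, it has the distribution of the median of three noise terms.

**Sampling a posterior.** Consider a model proportional to $e^{\theta\cdot S(y)}$ on a finite set, such as an Ising model. Suppose that we have $n$ data points, with $n$ even, whose mean statistic $\bar S$ is interior to the convex hull of the values of $S$. At each step, draw one exact sample $y_t$ from the model at $\widehat\theta_t$, and set $g_t=S(y_t)-\bar S$. Without the drift term, (2) is the usual stochastic approximation scheme for maximum likelihood.

This is our model with $v=0$ and $\theta_0$ equal to the maximum likelihood estimate. The likelihood is proportional to $e^{-nf(\theta-\theta_0)}$. Choosing $k=3n/2+1$ gives $\beta=n$. By Theorem 1, for $0<\gamma<3/4$ the iterates of AMGD equidistribute according to the exact posterior under a flat prior. The exchange algorithm [MGM06] also reaches this target with one exact sample per step, using an accept–reject rule. We make no claim that AMGD is more efficient.

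Theorem 1 concerns time averages and gives no rate of convergence. The window $k=2$ and the boundary exponent $\gamma=3/4$ remain open, as does the limit law when the noise covariance is not proportional to the Hessian. It would also be interesting to know whether the mixing weights in the Two Track algorithm of [DB] can cool the feedback loop without giving up its anticipation of the drift.
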